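# Gap-Optimal Regret and the Price of Robustness in Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which seeing the reward of the played arm has a price. Tucker et al. [2023] showed that a price $c$ forces regret $\Omega(c^{1/3}T^{2/3})$, and gave an adaptive $k$-armed algorithm with regret $\tilde O(kc^{1/3}T^{2/3})$. We replace these worst-case rates by one formula in the gaps, the per-arm prices and the horizon, with upper and lower bounds that match up to a universal constant. A single anytime algorithm attains it and is also minimax optimal against adaptive adversaries. We then ask whether this robustness must increase the leading constant of the logarithmic regret. With two arms it need not. With three or more arms and positive prices it must, on every nondegenerate Bernoulli instance, but by a factor of at most $4/3$.

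## 1 INTRODUCTION

A system that learns from human judgments pays for each judgment it requests. If its environment is stable, it should soon stop asking. If the environment may change, it has to keep checking. How much should it spend in the first case, and how much more does protection against the second cost?

Tucker et al. [2023] formalized this problem as Bandits with Costly Reward Observations (BwCRO) and identified its worst-case dependence on the price and the horizon. We strengthen their $k$-armed results in two ways.

First, we determine the optimal expected regret as a function of all the gaps and prices, at every horizon (Theorems 1 and 3). The algorithm needs neither the gaps nor the horizon, and it keeps the optimal worst-case rate when rewards are adversarial.

Second, we determine on which Bernoulli instances adversarial robustness is compatible with the exact optimal coefficient of $\log T$ (Theorems 2 and 4). The obstruction is specific to costly observations. Labels of the best arm serve every comparison at once, and different comparisons need them at different rates.

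## 2 RELATED WORK

**Paid observations.** Seldin et al. [2014] let the learner buy the reward of any arm, and proved an $O((ck\log k)^{1/3}T^{2/3}+\sqrt{T\log k})$ bound with a nearly matching lower bound. The Fixed-N reduction of Tucker et al. [2023] gives $(ck)^{1/3}T^{2/3}$ under their uniform regret assumption. That worst-case rate is therefore not new.

The closest work is Tsuchiya and Ito [2024]. In the model of Seldin et al., they combine the adversarial bound above with stochastic regret $O(\max\{c,1\}\,k\log k\,\log T/\Delta_{\min}^2)$. Our first algorithm also runs in that model. It improves their stochastic bound by a factor of up to $k\log k$, and removes the logarithm from their adversarial bound when $c\ge\sqrt{k/T}$.

**Purely stochastic guarantees.** Merlis et al. [2023] show that order $\sum_a\log T/\Delta_a^2$ queries are asymptotically necessary and sufficient when the best arm is unique. Our asymptotic benchmark is an instance of the program of Graves and Lai [1997]. Related programs appear in partial monitoring [Komiyama et al., 2015] and cost-aware identification [Kanarios et al., 2024]. Harding and Kandasamy [2025] trade sampling cost against simple regret. The logarithms in our finite-time formula are analogous to the confidence levels of Lattimore [2018].

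**Best of both worlds.** With free observations, Zimmert and Seldin [2021] obtain both optimal rates using Tsallis entropy and a self-bounding argument, which we reuse. The exponent $2/3$ was used for decoupled bandits by Rouyer and Seldin [2020], and regularization at both ends of $[0,1]$ by Zimmert et al. [2019]. Our second algorithm combines the test-and-switch design of Bubeck and Slivkins [2012] with betting [Kelly, 1956, Waudby-Smith and Ramdas, 2024]. Abbasi-Yadkori et al. [2018] prove a price of robustness for a different objective, fixed-budget identification.

## 3 SETTING

There are $k\ge2$ arms with known prices $c_a\ge0$, and $C=\sum_a c_a$. In round $t$ the environment sets $r_t\in[0,1]^k$. The learner picks an arm $A_t$ and a bit $O_t$. It receives the *label* $r_t(A_t)$ only if $O_t=1$. Its regret is

$$R_T=\max_a\mathbb E\sum_{t=1}^T\big(r_t(a)-r_t(A_t)+c_{A_t}O_t\big).$$

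An *adversary* may choose $r_t$ using all earlier rewards, actions and label requests. A *stochastic instance* $\nu$ draws each $r_t(a)$ independently from a law $\nu_a$ with mean $\mu_a$. We write $\Delta_a=\max_i\mu_i-\mu_a$, $w_a=c_a+\Delta_a$ and $L=\log T$. The number of labels of arm $a$ up to time $t$ is $N_a(t)$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**The finite-time benchmark.** The *gap profile* of $\nu$ is $d_a(\nu)=|\mu_a-\max_{i\ne a}\mu_i|$. It equals $\Delta_a$ for a suboptimal arm, and its two smallest entries coincide. Define

$$\Psi_d(\epsilon)=\sum_{a=1}^k\frac{c_a+d_a+\epsilon}{(d_a+\epsilon)^2}\log\Big(e+\frac{d_a}{\epsilon}\Big),\qquad \Phi_T(d)=\min\Big\{T,\ \inf_{0<\epsilon\le1}\big[T\epsilon+\Psi_d(\epsilon)\big]\Big\}.$$

In particular, $\Phi_T(0)\asymp\min\{T,\sqrt{kT}+C^{1/3}T^{2/3}\}$. For fixed positive gaps and large $T$, $\Phi_T(d)\asymp L\sum_a(c_a+d_a)/d_a^2$.

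**The asymptotic benchmark.** For a law $P$ on $[0,1]$ and $x\in(0,1)$, let

$$\mathcal K^+(P,x)=\max_{0\le\kappa\le\frac1{1-x}}\mathbb E_P\log(1+\kappa(x-r)),\qquad \mathcal K^-(P,x)=\max_{0\le\kappa\le\frac1x}\mathbb E_P\log(1+\kappa(r-x)).$$

These are continuous in $x$. They equal the infimum of $\mathrm{KL}(P,Q)$ over laws $Q$ on $[0,1]$ with mean above $x$ and below $x$, respectively [Honda and Takemura, 2010, Garivier et al., 2022]. For Bernoulli $P$ they equal the binary divergence $\mathrm{kl}$ whenever they are positive.

Call $\nu$ *regular* if it has a unique best arm, denoted $*$, and all its means lie in $(0,1)$. Call $n\in[0,\infty)^k$ *feasible* if

$$n_*\mathcal K^-(\nu_*,x)+n_a\mathcal K^+(\nu_a,x)\ge1\quad\text{for all }a\ne*\text{ and }x\in[\mu_a,\mu_*].\tag{1}$$

Let $\Gamma(\nu)$ be the infimum of $\sum_a w_an_a$ over feasible $n$. An algorithm, which may depend on $T$, is *consistent* if $R_T\le T^{o(1)}$ on every instance with a unique best arm.

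## 4 ALGORITHMS AND LOWER BOUNDS

### 4.1 THE PRICED TSALLIS ALGORITHM

Let $v(x)=x(1-x)$, $\tau_t=t+k+C+1$, and

$$H_t(p)=\sum_a\Big[\big(\tau_t\,v(p_a)\big)^{1/2}+\big(c_a\tau_t^2\,v(p_a)^2\big)^{1/3}\Big].$$

**Algorithm 1 (Priced Tsallis).** Start from $S_0=0$. In round $t$:

1. Let $p_t$ maximize $\langle S_{t-1},p\rangle+H_t(p)$ over the simplex, and put $v_{t,a}=v(p_{t,a})$.
2. Put $q_{t,a}=\min\{v_{t,a},\,v_{t,a}^{2/3}(c_a^2\tau_t)^{-1/3}\}$, read as $v_{t,a}$ if $c_a=0$.
3. Play $A_t\sim p_t$ and buy its label with probability $q_{t,A_t}/p_{t,A_t}$. Let $I_{t,a}$ indicate that arm $a$ was labeled.
4. Set $S_t=S_{t-1}+z_t$, where
$$z_{t,a}=\begin{cases}-I_{t,a}(1-r_t(a))/q_{t,a}&\text{if }p_{t,a}\le1/2,\\ -1+I_{t,a}\,r_t(a)/q_{t,a}&\text{if }p_{t,a}>1/2.\end{cases}$$

The two cases ensure that a large estimate pushes its coordinate toward the nearer endpoint, where the regularizer is more curved. This allows the leading arm to be labeled rarely.

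**Theorem 1** (Regret of Priced Tsallis). *For all $k$, prices and $T$, Algorithm 1 has $R_T\lesssim\Phi_T(0)$ against every adversary, and $R_T\lesssim\Phi_T(d(\nu))$ on every stochastic instance.*

### 4.2 THE TEST-THEN-BET ALGORITHM

The second algorithm selects an arm and then audits it by betting that it stays ahead. Each arm is labeled with probability inverse to the amount staked on it. Wealth then serves two purposes. Its expected increments equal the selected arm's advantage, which controls adversarial regret. Its logarithmic growth controls the number of labels.

The inputs are $T$ and a budget $B\in[\sqrt T,T]$. Put $\eta=1/\log L$. To *abort* means to run a fresh copy of Algorithm 1 for the remaining rounds. If $T$ is below a threshold $T_0$ that depends only on $k$ and the prices, we abort immediately.

**Algorithm 2 (Test-then-Bet).**

1. **Pilot.** Label each arm $\lceil\sqrt L\rceil$ times. Hats denote the resulting empirical quantities, and $b$ is the empirical best arm. Abort if $\min_a\hat d_a<4\sqrt\eta$.

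2. **Allocate.** For $x\in[0,1]$, define payoffs and allowed stakes by
$$y_b(r,x)=r-x,\quad 0\le\kappa\le\tfrac1{x+\eta};\qquad y_a(r,x)=x-r,\quad 0\le\kappa\le\tfrac1{1-x+\eta}\quad(a\ne b).$$
Let $\hat{\mathcal K}_a(x)$ be the maximum of $\mathbb E_{\hat\nu_a}\log(1+\kappa y_a(r,x))$ over allowed stakes, and let $\hat\kappa_a(x)$ be the smallest maximizer. Let $\hat n$ minimize $\sum_a\hat w_an_a$ over $[0,1/\eta]^k$ subject to
$$n_b\hat{\mathcal K}_b(x)+n_a\hat{\mathcal K}_a(x)\ge1\quad\text{for all }a\ne b,\ x\in[0,1].\tag{2}$$

3. **Test.** Take $\lceil\hat n_a(\log B+\eta L)\rceil$ fresh labels of each arm. Let $Y_a(x)$ be the sum of $\log(1+\hat\kappa_a(x)y_a(r,x))$ over them. Abort unless $Y_b(x)+Y_a(x)\ge\log B$ for all $a\ne b$ and all $x$.

4. **Open accounts.** Fix a threshold $x$ and stakes $\kappa_a$ attaining $\hat{\mathcal K}_a(x)$, as follows.
   - If $k=2$, the arms share one account. Choose $x$ and the stakes so that $\hat n_1\kappa_1=\hat n_2\kappa_2$, and put $\bar n=\hat n$.
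   - If $k\ge3$, each arm has its own account. Put $\rho=1/2$ if $c_b>0$ and $\rho=\eta$ otherwise. Choose $x$ with $\hat n_b\hat{\mathcal K}_b(x)=\rho$. Put $\bar n_b=\hat n_b/\rho$ and $\bar n_a=\hat n_a/(1-\rho)$ for $a\ne b$.

   Each account starts with wealth $B$. Put $J_a=\lceil\bar n_a(\log(T/B)+2\eta L)\rceil$.

5. **Bet.** In each remaining round let $q_a=1/(\kappa_aW_a)$, where $W_a$ is the wealth of the account containing $a$. Abort if $\sum_aq_a>1$, or if some arm $a$ already has $J_a$ labels in this phase. Otherwise, with probability $q_a$, play and label $a$ and multiply its account by $1+\kappa_ay_a(r_t(a),x)$. With the remaining probability, play $b$ without a label.

**Theorem 2** (Regret of Test-then-Bet). *Algorithm 2 satisfies all of the following.*

*(a) $R_T\lesssim B+\Phi_T(0)$ against every adversary.*

*(b) $R_T\lesssim\Phi_T(d(\nu))$ on every stochastic instance.*

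*(c) If $\log B/L\to\beta$, then on every regular instance*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\begin{cases}\Gamma(\nu)&\text{if }k=2\text{ or }c_*=0,\\(2-\beta)\,\Gamma(\nu)&\text{otherwise.}\end{cases}$$

For $C>0$, the choice $B=\min\{T,\sqrt{kT}+C^{1/3}T^{2/3}\}$ keeps both bounds of Theorem 1 and has leading constant at most $\frac43\Gamma(\nu)$. The choice $B=T$ gives up robustness, keeps (b), and attains $\Gamma(\nu)$ for every $k$.

### 4.3 LOWER BOUNDS

The benchmark $\Phi_T$ cannot be improved, even by an algorithm that is told lower bounds on all the gaps.

**Theorem 3** (Finite-Time Lower Bound). *Let the two smallest entries of $d\in[0,1/32]^k$ coincide. For all prices, every $T$ and every algorithm, there is a Bernoulli instance with $d(\nu)\ge d$ coordinatewise and $R_T\ge\Phi_T(d)/1280$.*

The case distinction in Theorem 2(c) is also necessary. Part (a) below is the standard Graves–Lai bound, and part (b) is the new statement.

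**Theorem 4** (Price of Robustness). *Let $\nu$ be regular.*

*(a) Every consistent algorithm has $\liminf R_T/\log T\ge\Gamma(\nu)$.*

*(b) Suppose that $\nu$ is Bernoulli, $k\ge3$ and $c_*>0$. There is $\gamma>0$, depending only on $\nu$ and the prices, with the following property. For every $\beta\in(0,1)$, every consistent algorithm with worst-case adversarial regret $O(T^\beta)$ satisfies, on $\nu$,*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\Gamma(\nu)+\gamma(1-\beta).$$

On a regular Bernoulli instance, a consistent algorithm with $O(T^{2/3})$ adversarial regret can therefore attain $\Gamma(\nu)$ **if and only if** $k=2$ or $c_*=0$. In all other cases, adversarial regret $O(T^\beta)$ with $\beta\in[2/3,1)$ raises the best possible constant by between $\gamma(1-\beta)$ and $\Gamma(\nu)(1-\beta)$.

## 5 CONCLUSION

Robustness in BwCRO costs nothing in rate, but with three or more costly arms it increases the leading constant. We have not determined the exact increase. Theorem 4(b) uses an adversary that sees past label requests, and we do not know whether it holds for oblivious adversaries. Our bounds are in expectation, whereas the Worth-it-Width bound of Tucker et al. holds with high probability. Finally, $T_0$ is very large, so Algorithm 2 shows what is attainable and is not a practical proposal.

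## A APPENDIX

Both lower bounds use the usual change of measure [Garivier et al., 2019]. Unlabeled rounds contribute no divergence. The chain rule and data processing therefore give, for any event $E$ determined by the first $t$ rounds,

$$\sum_a\mathbb E_\nu[N_a(t)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\Pr\nolimits_\nu(E)\log\frac1{\Pr_{\nu'}(E)}-\log2.\tag{3}$$

Both upper bounds use the decreasing function

$$G_d(\lambda)=\sum_a\frac{c_a+d_a+\lambda}{(d_a+\lambda)^2},\qquad\text{which satisfies}\quad\frac{k+C}4\le G_d(\lambda)\le\frac{k+C}{\lambda^2}\quad\text{for }0<\lambda\le1.\tag{4}$$

### A.1 PROOF OF THEOREM 4

We first show that a consistent algorithm cannot postpone its labels.

**Lemma 1** (Information Bound). *Consider a consistent algorithm, a regular $\nu$ and $\theta\in(0,1]$. If $\mathbb E N_a(\lceil T^\theta\rceil)/L\to n_a<\infty$ for all $a$ along a subsequence, then $n/\theta$ is feasible.*

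*Proof.* Fix $a\ne*$ and $x\in[\mu_a,\mu_*]$. Form $\nu'$ by replacing $\nu_*$ with a law of mean below $x$ and $\nu_a$ with a law of mean above $x$, both at finite divergence. Arm $*$ is suboptimal in $\nu'$. If the best arms of $\nu'$ tie, mix a small point mass at 1 into one of them. This adds arbitrarily little divergence.

Let $E$ be the event that $*$ is played in at least half of the first $\lceil T^\theta\rceil$ rounds. Consistency gives $\Pr_\nu(E)\to1$ and $\Pr_{\nu'}(E)\le T^{-\theta+o(1)}$. Divide (3) by $L$, pass to the limit, and take the infimum over the replacement laws. ∎

*Proof of (a).* Take a subsequence on which $R_T/L$ has a finite limit and $\mathbb EN_a(T)/L\to n_a\in[0,\infty]$. Since $R_T\ge\sum_aw_a\mathbb EN_a(T)$, Lemma 1 proves the claim if $n$ is finite.

The only other possibility is $n_*=\infty$ with $c_*=0$. The argument of Lemma 1, with $\nu_*$ unchanged, then gives $n_a\mathcal K^+(\nu_a,\mu_*)\ge1$. Multiply each $n_a$, $a\ne*$, by any fixed factor greater than 1. By continuity, (1) now holds for $x$ near $\mu_*$. For the remaining $x$ it holds with a large finite $n_*$, which costs nothing. Let the factor tend to 1. ∎

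*Proof of (b).* For each suboptimal arm we consider the regret that an adversary could still force relative to that arm. Near-optimality makes this value evolve like a likelihood ratio, and makes the labeling rate of $*$ inversely proportional to it. The values of two suboptimal arms must then keep a fixed ratio. But labeling one of these arms changes only its own likelihood ratio.

Take a subsequence on which $R_T/L\to\Gamma+\epsilon$. By (a), $\epsilon\ge0$. We may assume $\epsilon\le1-\beta$, since we will take $\gamma\le1$. Put $t_0=\lceil T^\beta\rceil$. Let $B\ge t_0$ be a constant multiple of $T^\beta$ that bounds the adversarial regret. From here on, constants in $O(\cdot)$ depend only on $\nu$ and the prices, and unmarked expectations are under $\nu$.

**How much information is left after $t_0$?** Every $w_i$ is positive. On a further subsequence, $\mathbb EN_i(T)/L\to n_i$ and $\mathbb EN_i(t_0)/L\to n_i'$, all finite. By Lemma 1, $n$ and $n'/\beta$ are feasible. Also $\sum_iw_in_i\le\Gamma+\epsilon$. This and the endpoint cases of (1) bound each $n_i$ above and below by positive constants.

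For $a\ne*$, the function $n_*\mathrm{kl}(\mu_*,x)+n_a\mathrm{kl}(\mu_a,x)$ is minimized at

$$x_a=\frac{n_*\mu_*+n_a\mu_a}{n_*+n_a},$$

which is bounded away from $\mu_a$ and $\mu_*$. Call the minimum $M_a$, so that $1\le M_a=O(1)$. Replacing $n_a$ by $n_a/M_a$ preserves feasibility. Hence $w_an_a(1-1/M_a)\le\epsilon$, which gives $M_a\le1+O(\epsilon)$.

Let $\mu^a$ be the mean vector $\mu$ with coordinates $*$ and $a$ both replaced by $x_a$. The *outcome* of a round is $(A_t,O_t,O_tr_t(A_t))$. Let $\Lambda_t^a$ be its conditional likelihood ratio, $\mu$ against $\mu^a$. This ratio is 1 unless $*$ or $a$ is labeled. Since $n'/\beta$ is feasible, for every $t_1\in(t_0,T]$,

$$\mathbb E\sum_{t_0<t\le t_1}\log\Lambda_t^a\le(1-\beta+O(\epsilon)+o(1))L.\tag{5}$$

Call a round *quiet* if $*$ is played without a label, and *active* otherwise. The first $t_0$ rounds cost at least $(\beta\Gamma-o(1))L$. Each active round costs at least $\min\{c_*,\min_{a\ne*}\Delta_a\}>0$. Therefore

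$$\mathbb E[\text{number of active rounds after }t_0]\le(O(1-\beta)+o(1))L.\tag{6}$$

**How much could an adversary gain?** Given the earlier outcomes, let $p_{t,i}$ and $q_{t,i}$ be the probabilities of playing and of labeling arm $i$. Let $\pi_t$ be the probability of an active round. Consider adversaries that draw Bernoulli rewards, with means determined by the earlier outcomes. The probabilities just defined are the same functions of the history under all such adversaries, because the reward likelihoods cancel when we condition on the history.

Fix $a\ne*$ and omit it from superscripts. Define functions of the history by $V_T=0$ and

$$V_{t-1}=\max_{m\in[0,1]^k}\big\{m_a-\langle p_t,m\rangle+\mathbb E_m[V_t\mid\text{history}]\big\}.\tag{7}$$

The maximizers define an adversary, so $V_0\le B$. Choosing equal means shows $V_t\ge0$. Choosing $m=\mu$ for $t_0$ rounds shows $\mathbb EV_{t_0}\le B+t_0$. With $U_t=V_t+B$, Jensen's inequality gives $\mathbb E\log U_{t_0}\le\log(3B)$.

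Let $g=\lfloor T/L^2\rfloor$. By (6) and averaging, there is a deterministic $t_1\in(t_0,T/2]$ such that the next $g$ rounds are all quiet with probability $1-o(1)$. Quiet rounds reveal nothing, so the conditional probability of this event does not depend on the future means. Giving arm $a$ mean 1 and all other arms mean 0 shows that

$$V_{t_1}\ge g\Pr(\text{the next $g$ rounds are quiet}\mid\text{history}).$$

Thus $U_{t_1}\ge g/2$ with probability $1-o(1)$. Since always $U_{t_1}\ge1$,

$$\mathbb E\log(U_{t_1}/U_{t_0})\ge(1-\beta-o(1))L.\tag{8}$$

All sums over $t$ in the rest of this proof range over $(t_0,t_1]$.

**The value follows the likelihood ratio.** By (7), the affine function

$$F_t(m)=V_{t-1}-m_a+\langle p_t,m\rangle-\mathbb E_m[V_t\mid\text{history}]$$

is nonnegative on $[0,1]^k$. Put $s_t=F_t(\mu^a)/U_{t-1}\ge0$ and $Z_t=U_t/(U_{t-1}\Lambda_t)$. Changing measure from $\mu$ to $\mu^a$ gives

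$$\mathbb E[Z_t\mid\text{history}]=1-s_t+e_t,\qquad e_t=\frac{\langle p_t,\mu^a\rangle-x_a}{U_{t-1}},\qquad|e_t|\le\frac{\pi_t}B.\tag{9}$$

Let $\phi(z)=z-1-\log z\ge0$. By (6), $\mathbb E\sum_t|e_t|=o(1)$, so

$$\mathbb E\log(U_{t_1}/U_{t_0})=\mathbb E\sum_t\log\Lambda_t-\mathbb E\sum_t\big(s_t+\phi(Z_t)\big)+o(1).\tag{10}$$

Combining (5), (8) and (10),

$$\mathbb E\sum_t\big(s_t+\phi(Z_t)\big)\le(O(\epsilon)+o(1))L.\tag{11}$$

Write $X_t\approx X'_t$ to mean

$$\mathbb E\sum_t|X_t-X'_t|\le\Big(O\big(\sqrt{\epsilon(1-\beta)}\big)+o(1)\Big)L.$$

Since $\epsilon\le1-\beta$, we have $s_t\approx0$ and $\phi(Z_t)\approx0$. The inequality $\phi(z)\ge(z-1)^2/(2\max\{1,z\})$ implies $|z-1|\le2\phi(z)+\sqrt{2\phi(z)}$. Cauchy–Schwarz with (6) and (11) therefore gives $(Z_t-1)\mathbf 1\{\text{active}\}\approx0$.

There is only one quiet outcome. So by (9), conditionally on the history,

$$\mathbb E\big[|Z_t-1|\mathbf 1\{\text{quiet}\}\big]\le s_t+|e_t|+\mathbb E\big[|Z_t-1|\mathbf 1\{\text{active}\}\big].$$

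It follows that

$$Z_t\approx1\qquad\text{and}\qquad\log Z_t=Z_t-1-\phi(Z_t)\approx0.\tag{12}$$

**The value fixes the labeling rates.** Let $(i,r)$ denote the outcome in which arm $i$ is labeled and shows $r$. Then

$$\partial_*F_t=p_{t,*}-q_{t,*}\big(U_t(*,1)-U_t(*,0)\big),\qquad\partial_aF_t=p_{t,a}-1-q_{t,a}\big(U_t(a,1)-U_t(a,0)\big).$$

Because $F_t$ is affine and nonnegative on the cube, both derivatives have absolute value at most $F_t(\mu^a)/\min\{x_a,1-x_a\}$. After division by $U_{t-1}$, both are therefore $\approx0$.

Now $U_t(i,r)/U_{t-1}=\Lambda_t(i,r)Z_t(i,r)$. The outcome $(i,r)$ has probability at least a constant times $q_{t,i}$, so (12) gives $q_{t,i}Z_t(i,r)\approx q_{t,i}$. Also $1-p_{t,*}$ and $p_{t,a}$ are at most $\pi_t$, and $\pi_t/U_{t-1}\approx0$. Substituting the Bernoulli likelihood ratios yields

$$\alpha_aq_{t,*}\approx\frac1{U^a_{t-1}}\approx\tilde\alpha_aq_{t,a},\qquad\alpha_a=\frac{\mu_*-x_a}{x_a(1-x_a)},\quad\tilde\alpha_a=\frac{x_a-\mu_a}{x_a(1-x_a)}.\tag{13}$$

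Both coefficients are bounded above and below by positive constants.

**Conclusion.** Since $k\ge3$, there are two suboptimal arms $a$ and $a'$. The time $t_1$ is the same for both. Put

$$D_t=\log\frac{\alpha_aU_t^a}{\alpha_{a'}U_t^{a'}},\qquad f(D)=\min\{1,|D|\}.$$

For positive $u,u'$ we have $u\,f(\log(u'/u))\le2|u-u'|$. Apply this to $u=1/(\alpha_aU^a_{t-1})$ and $u'=1/(\alpha_{a'}U^{a'}_{t-1})$, which are both $\approx q_{t,*}$. Together with (13), this gives

$$(q_{t,*}+q_{t,a}+q_{t,a'})\,f(D_{t-1})\approx0.\tag{14}$$

By (12), $D_t-D_{t-1}=\log\Lambda_t^a-\log\Lambda_t^{a'}+\xi_t$ with $\xi_t\approx0$. When $a$ is labeled, $\Lambda_t^{a'}=1$ and $f(\log\Lambda_t^a)\ge\gamma_0$ for a constant $\gamma_0>0$. When none of $*,a,a'$ is labeled, both likelihood ratios are 1. The function $f$ is nonnegative, even and subadditive, so in every round

$$f(D_t)-f(D_{t-1})\ge\gamma_0\mathbf 1\{a\text{ labeled}\}-2f(D_{t-1})\mathbf 1\{*,a\text{ or }a'\text{ labeled}\}-|\xi_t|.$$

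The left side sums to at most 1. Taking expectations and using (14) gives $q_{t,a}\approx0$, and then $q_{t,*}\approx0$ by (13). Hence

$$\mathbb E\sum_t\log\Lambda_t^a\le\Big(O\big(\sqrt{\epsilon(1-\beta)}\big)+o(1)\Big)L.$$

By (8) and (10), the same quantity is at least $(1-\beta-o(1))L$. Thus $1-\beta=O(\sqrt{\epsilon(1-\beta)})$, which gives $\epsilon\ge\gamma(1-\beta)$. ∎

### A.2 PROOF OF THEOREM 3

*Proof.* We choose a resolution $\epsilon$ from the algorithm's own regret, and show that it must test every arm at that resolution. Let $R>0$ bound its regret on all Bernoulli instances with $d(\nu)\ge d$, and put $\epsilon=40R/T$. We show that $R>\Phi_T(d)/1280$, which proves the theorem. This is immediate if $\epsilon>1/32$, so assume otherwise.

**Which instances do we use?** Number the arms so that $d_1=d_2=\min_ad_a$, and let $s_a=d_a+\epsilon\le1/16$. The base instance has

$$\mu_1=\tfrac12,\qquad\mu_2=\tfrac12-s_2,\qquad\mu_a=\tfrac12-2s_a\quad(a\ge3).$$

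Alternative 1 lowers $\mu_1$ to $\frac12-2s_1$. Alternative $a\ge2$ raises $\mu_a$ to $\frac12+s_a$. All these instances have gap profile at least $s$, and arm 1 has gap $s_a$ in alternative $a$.

All means lie in $[3/8,9/16]$, and the changed mean moves by at most $3s_a$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the changed arm has divergence at most $39s_a^2$.

**How many labels are needed?** Let $E$ be the event that arm 1 is played more than $T/2$ times. In the base instance, $\Pr(E^c)\le2R/(T\epsilon)=1/20$. In alternative $a$, $\Pr(E)\le2R/(Ts_a)=\epsilon/(20s_a)$. By (3), in the base instance,

$$39s_a^2\,\mathbb EN_a(T)\ge\tfrac{19}{20}\log\frac{20s_a}\epsilon-\log2\ge\tfrac{19}{20}\Big(1+\log\frac{s_a}\epsilon\Big)\ge\tfrac{19}{20}\log\Big(e+\frac{d_a}\epsilon\Big).$$

**Conclusion.** We have $\mathbb EN_a(T)\ge\log(e+d_a/\epsilon)/(42s_a^2)$. A label of arm 1 costs $c_1$, and a label of arm $a\ge2$ costs at least $c_a+s_a$. The only term of $\Psi_d(\epsilon)$ not accounted for is $\log(e+d_1/\epsilon)/s_1$, which equals the corresponding term of arm 2. Therefore $\Psi_d(\epsilon)\le84R$, and $\Phi_T(d)\le T\epsilon+\Psi_d(\epsilon)\le124R$. ∎

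### A.3 PROOF OF THEOREM 2

For $T<T_0$, parts (a) and (b) follow from Theorem 1. Every requirement that $T$ be large in those two parts depends only on $k$ and the prices, and these requirements define $T_0$.

For allowed stakes, $1+\kappa y_a$ lies in $[\eta/(1+\eta),\,1+1/\eta]$. The function $r\mapsto\log(1+\kappa y_a(r,x))$ is bounded in absolute value by $1/\eta$. It is also $1/\eta$-Lipschitz, since $1/\kappa+y_a\ge\eta$.

**Lemma 2** (The Accounts Exist). *If the pilot does not abort, then $n_a=16/\hat d_a^2$ is admissible in step 2, and the choices in step 4 exist. In each account $\mathcal A$, the product $\bar n_a\kappa_a$ is the same for all arms, and*

$$\sum_{a\in\mathcal A}\bar n_a\hat{\mathcal K}_a(x)\ge1,\qquad\eta/2\le\bar n_a\le\eta^{-2},\qquad\kappa_a\ge\eta^2/2.\tag{15}$$

*Proof.* Suppose $u=\mathbb E_{\hat\nu_a}y_a(r,x)\ge0$. The stake $u/2$ is allowed, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. So $\hat{\mathcal K}_a(x)\ge u^2/4$. One of $\hat\mu_b-x$ and $x-\hat\mu_a$ is at least $\hat\Delta_a/2$, so the stated $n$ satisfies (2). It lies in $[0,1/\eta]^k$ because $\hat d_a\ge4\sqrt\eta$.

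Each $\hat{\mathcal K}_a$ is continuous, and its sets of maximizing stakes are intervals with a closed graph. At $x=\hat\mu_a$, the stake 0 is optimal by Jensen's inequality.

Let $k=2$. Consider the set of $x\in[\hat\mu_a,\hat\mu_b]$ for which some maximizers satisfy $\hat n_b\kappa_b\ge\hat n_a\kappa_a$, and the corresponding set for $\le$. These closed sets cover the interval and contain its left and right endpoints, respectively. So they intersect. At a common point, equality is attained because the maximizers form intervals.

Let $k\ge3$. The function $\hat n_b\hat{\mathcal K}_b$ is at least 1 at any $\hat\mu_a$ with $a\ne b$, and is 0 at $\hat\mu_b$. So it takes the value $\rho$.

In both cases (2) gives the first inequality in (15). Since $\hat{\mathcal K}_a(x)\le\kappa_a$ and an account has at most two arms, $\bar n_a\kappa_a\ge1/2$. The remaining bounds follow from $\kappa_a\le1/\eta$ and $\bar n_a\le\eta^{-2}$. ∎

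*Proof of Theorem 2.* We bound the regret from playing $b$, the cost of the labels, and the probability of aborting. By (15), at most $L^2$ labels are bought before an abort when $T$ is large.

**Adversarial regret.** In a betting round, given the past and $r_t$, the expected change in an account $\mathcal A$ with wealth $W$ is

$$\sum_{a\in\mathcal A}q_a\kappa_aW\,y_a(r_t(a),x)=\sum_{a\in\mathcal A}y_a(r_t(a),x).$$

Fix $a\ne b$. The total wealth of the one or two accounts containing $a$ and $b$ therefore has expected increment $r_t(b)-r_t(a)$. It starts at no more than $2B$ and stays positive. Whether a round is a betting round is determined by the past. So, conditionally on the earlier phases,

$$\mathbb E\sum_{\text{betting rounds}}\big(r_t(a)-r_t(b)\big)\le2B.\tag{16}$$

Labeled rounds add at most $(1+C)L^2\le B$, and Theorem 1 covers the rounds after an abort. This proves (a).

**Selecting a wrong arm.** Now let the rewards be stochastic. Condition on a pilot for which $b$ is suboptimal, and let $a$ be optimal. At $x=\mu_b$, the variable $\exp(Y_b(x)+Y_a(x))$ is a product of independent positive factors with means at most 1. By Markov's inequality, the test passes with probability at most $1/B$. By (16), unlabeled plays of a suboptimal $b$ contribute at most 2 to the expected regret.

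**The cost of labels.** Put $\delta=L^{-1/6}$, which is $o(\eta^j)$ for every fixed $j$. Let $\mathcal G$ be the event that all pilot distribution functions are uniformly within $\delta$ of the true ones. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\mathcal G^c)\le2k\exp(-2L^{1/6})$. So labels bought on $\mathcal G^c$ before an abort contribute at most 1 for large $T$.

On $\mathcal G$, each mean is estimated within $\delta$. By the Lipschitz bound, each expected log-payoff is estimated within $\delta/\eta$, uniformly in $x$ and the stake. If in addition the pilot does not abort, then $b$ is the unique best arm, $w_a\le(1+\eta)\hat w_a$, and $\hat d_a$ is within a factor 2 of $d_a+\eta$.

Let $\hat\Gamma=\sum_a\hat w_a\hat n_a$. Put $\chi=1$ if $k=2$ or $c_b=0$, and $\chi=2$ otherwise. Step 4 gives $\sum_a\hat w_a\bar n_a\le\chi\hat\Gamma/(1-\eta)$. On $\mathcal G$, the labels in steps 3 and 5 therefore cost at most

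$$(1+\eta)\,\hat\Gamma\Big[\log B+\eta L+\frac{\chi}{1-\eta}\big(\log(T/B)+2\eta L\big)\Big]+2(k+C).\tag{17}$$

The pilot costs at most $(k+C)\lceil\sqrt L\rceil$.

**Finite-time regret.** Lemma 2 gives $\hat\Gamma\lesssim G_d(\eta)$. By (4), the regret before an abort is $\lesssim LG_d(\eta)$. We claim that $LG_d(\eta)\le4\Phi_T(d)$ for large $T$, uniformly in $d$.

By (4), $LG_d(\eta)\le T^{1/4}/2\le T$. For any $\epsilon\in(0,1]$, one of three cases holds.

- If $\epsilon\ge T^{-1/2}$, then $T\epsilon\ge\sqrt T$.
- If $\epsilon<T^{-1/2}$ and some $d_a<T^{-1/4}$, then $\Psi_d(\epsilon)\ge T^{1/4}/2$.
- Otherwise $\epsilon\le\eta$ and every logarithm in $\Psi_d(\epsilon)$ is at least $L/4$, so $\Psi_d(\epsilon)\ge LG_d(\eta)/4$.

This proves the claim. The regret after an abort is $\lesssim\Phi_T(d)$ by Theorem 1, since $\Phi_T$ is nondecreasing in $T$. Part (b) follows.

**The limiting allocation.** Fix a regular $\nu$ and a feasible $n$. For large $T$, on $\mathcal G$, the pilot does not abort and $b=*$. Let $\mathcal K_a^\eta$ be defined like $\hat{\mathcal K}_a$, with $\nu_a$ in place of $\hat\nu_a$.

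On $[\min_i\mu_i,\mu_*]$, the truncation by $\eta$ shrinks the range of stakes by a factor $1-o(1)$, uniformly in $x$. The expected log-payoff is concave in the stake and vanishes at 0. Hence

$$n_*\mathcal K_*^\eta(x)+n_a\mathcal K_a^\eta(x)\ge1-o(1)\quad\text{on }[\mu_a,\mu_*].$$

This extends to $[0,1]$, because $\mathcal K_a^\eta$ is nondecreasing, $\mathcal K_*^\eta$ is nonincreasing, and each is nonnegative and vanishes at its own arm's mean. On $\mathcal G$, a vector $(1+o(1))n$ is therefore admissible in step 2. Taking the infimum over $n$ gives $\hat\Gamma\le\Gamma(\nu)+o(1)$, uniformly on $\mathcal G$.

**Is an abort unlikely?** Condition on a pilot in $\mathcal G$. The estimates below are uniform over such pilots.

The test uses $N\le3L/\eta$ labels of a given arm $a$. Let $\omega$ be the $L^1$ distance between their empirical distribution function and the true one, so that $\mathbb E[N\omega]\le\sqrt N$. Uniformly in $x$,

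$$Y_a(x)\ge N\hat{\mathcal K}_a(x)-N(\delta+\omega)/\eta.$$

The last term is $o(\eta L)$ in probability. By (2), the test passes with probability $1-o(1)$.

For the betting phase, fix an account $\mathcal A$. Put $M=\sum_{a\in\mathcal A}\bar n_a$ and $j=\lceil M(\log(T/B)+\eta L)\rceil=O(L/\eta^2)$. Given that this account receives a label, the arm is $a$ with probability proportional to $1/\kappa_a$. By Lemma 2 this probability is $\bar n_a/M$, whatever the wealth. The account's labels can therefore be read from an infinite i.i.d. sequence drawn in advance.

By (15), the increments of log-wealth along this sequence have mean at least $1/M-\delta/\eta>0$. They are bounded by $1/\eta$. Both $j\delta/\eta$ and $\sqrt j/\eta$ are $o(\eta^2L)$. Kolmogorov's and Chebyshev's inequalities show that, with probability $1-o(1)$:

- the wealth stays above $Be^{-\eta L}\ge T^{1/3}$ during the first $j$ labels;
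- each arm has fewer than $J_a$ of these labels, since the margin $\bar n_a\eta L$ is at least $\eta^2L/2$;
- after $j$ labels the wealth is at least $Te^{\eta L/2}$.

By (15) and a union bound over rounds, the probability that any account is labeled while holding wealth at least $Te^{\eta L/2}$ is at most $2k\eta^{-2}e^{-\eta L/2}=o(1)$. Outside these exceptional events no cap is reached, and $\sum_aq_a\le2k\eta^{-2}T^{-1/3}<1$. Thus $\Pr(\text{abort})=o(1)$.

**Conclusion.** On a fixed regular instance, $\Phi_T(d)=O(L)$, so the rounds after an abort contribute $o(L)$. By (17), $\limsup R_T/L\le(\beta+\chi(1-\beta))\Gamma(\nu)$, which is (c). ∎

### A.4 PROOF OF THEOREM 1

We first bound the regret in terms of the algorithm's own probabilities. Put

$$h_t=\frac{H_t(p_t)}{\tau_t}=\sum_a\Big[(v_{t,a}/\tau_t)^{1/2}+(c_av_{t,a}^2/\tau_t)^{1/3}\Big].$$

**Lemma 3** (Potential Bound). *Against every adversary, $R_T\le2\tau_0+7\sum_{t\le T}\mathbb Eh_t$.*

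*Proof.* Let $F_t(S)=\max_p\{\langle S,p\rangle+H_t(p)\}$. Since $H_t$ vanishes at the vertices, $F_T(S_T)\ge S_{T,a}$ for each $a$. Hölder's inequality gives $F_0(0)\le\sqrt{k\tau_0}+C^{1/3}\tau_0^{2/3}\le2\tau_0$. Since $H_{t-1}\ge(\tau_{t-1}/\tau_t)H_t$,

$$F_t(S_{t-1})-F_{t-1}(S_{t-1})\le H_t(p_t)-H_{t-1}(p_t)\le h_t.$$

The maximizer $p_t$ is interior, because $H_t$ has infinite slope at the boundary. Its first-order condition gives

$$F_t(S_t)-F_t(S_{t-1})\le\langle z_t,p_t\rangle+\sum_a\sigma_{t,a},\qquad\sigma_{t,a}=\sup_{x\in[0,1]}\big\{z_{t,a}(x-p_{t,a})-D_{t,a}(x,p_{t,a})\big\},$$

where $D_{t,a}$ is the Bregman divergence of the $a$th summand of $-H_t$. We bound $\sigma$ in two cases, dropping the indices.

**Outward steps.** Suppose that $p\le1/2$, so that $z\le0$, or that $p>1/2$ and $z\ge0$. Then $z^2\le I/q^2$. The supremum can be restricted to $x$ between $p$ and the nearer endpoint (0 if $p=1/2$), where $v(x)\le v(p)$. Differentiation gives $-(v^{1/2})''=\frac14v^{-3/2}$ and $-(v^{2/3})''\ge\frac29v^{-4/3}$. On that interval the curvature is therefore at least

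$$\zeta=\tfrac14\tau^{1/2}v^{-3/2}+\tfrac29(c\tau^2)^{1/3}v^{-4/3},\qquad v=v(p).$$

So $\sigma\le z^2/(2\zeta)$. Considering the two possible values of $q$, the conditional expected contribution of this case is at most

$$\frac1{2\zeta q}\le2(v/\tau)^{1/2}+\tfrac94(cv^2/\tau)^{1/3}.$$

**Inward steps.** Otherwise $-1\le z<0$. Keep only the Bregman divergence of $\psi(x)=-\sqrt{\tau v(x)}$. Its conjugate is $\psi^*(\theta)=(\theta+\sqrt{\theta^2+\tau})/2$, with $(\psi^*)''(\theta)=\tau/(2(\theta^2+\tau)^{3/2})$.

At $\theta=\psi'(p)$ we have $\sqrt{\theta^2+\tau}=\sqrt{\tau/(4v)}\ge2$, since $\tau\ge4$. Moving $\theta$ by at most 1 reduces this quantity by at most half. Taylor's theorem gives

$$\sigma\le\psi^*(\theta+z)-\psi^*(\theta)-zp\le16v^{3/2}/\sqrt\tau\le4(v/\tau)^{1/2}.$$

**Summing.** The estimate $z_{t,a}$ is conditionally unbiased for $r_t(a)-1$. The expected label cost of arm $a$ is $c_aq_{t,a}\le(c_av_{t,a}^2/\tau_t)^{1/3}$. Telescope, take expectations, and add the label costs. The square-root terms have total coefficient $1+2+4=7$, and the cube-root terms have total coefficient $1+\frac94+1<7$. ∎

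*Proof of Theorem 1.* We bound $h_t$ first in the worst case, and then in terms of the regret itself.

**Adversarial regret.** Since $\sum_av_{t,a}\le1$, Hölder's inequality gives $h_t\le(k/\tau_t)^{1/2}+(C/\tau_t)^{1/3}$. So $R_T\lesssim\tau_0+\sqrt{kT}+C^{1/3}T^{2/3}$.

The expected label cost per round is at most $(C/\tau_t)^{1/3}\le1$, so also $R_T\le2T$. Since $\min\{T,\tau_0\}\lesssim\sqrt{kT}+C^{1/3}T^{2/3}$, we obtain $R_T\lesssim\Phi_T(0)$.

**Stochastic regret.** For a unique best arm, $d_*v_{t,*}\le d_*(1-p_{t,*})\le\sum_a\Delta_ap_{t,a}$. Tied best arms have $d_a=0$. In either case $R_T\ge\frac12\mathbb E\sum_{t,a}d_av_{t,a}$. Subtracting this from twice the bound of Lemma 3 gives

$$R_T\le4\tau_0+\sum_t\mathbb E\Big[14h_t-\frac12\sum_ad_av_{t,a}\Big].$$

For any $\lambda>0$, add $\frac\lambda2(1-\sum_av_{t,a})\ge0$ to the bracket and maximize over each $v_{t,a}\ge0$ separately. For $s>0$,

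$$\sup_{v\ge0}\Big\{14\Big(\frac v\tau\Big)^{1/2}-\frac{sv}4\Big\}\lesssim\frac1{\tau s},\qquad\sup_{v\ge0}\Big\{14\Big(\frac{cv^2}\tau\Big)^{1/3}-\frac{sv}4\Big\}\lesssim\frac c{\tau s^2}.$$

Taking $s=d_a+\lambda$ shows that the bracket is $\lesssim\lambda+G_d(\lambda)/\tau_t$. Choose $\lambda=\lambda_t$, the unique solution of $\lambda\tau_t=G_d(\lambda)$. By (4), $\lambda_t\le1$. We obtain $R_T\lesssim\tau_0+\sum_t\lambda_t$.

**Conclusion.** The inequality $\lambda_t>\lambda$ implies $t<G_d(\lambda)/\lambda$. For every $\epsilon\in(0,1]$, it follows that

$$\sum_{t\le T}\lambda_t\le T\epsilon+\int_\epsilon^1\frac{G_d(\lambda)}\lambda\,\mathrm d\lambda\le T\epsilon+\sum_a\frac{c_a+d_a+\epsilon}{d_a+\epsilon}\int_\epsilon^\infty\frac{\mathrm d\lambda}{\lambda(d_a+\lambda)}.$$

The last integral equals $\log(1+d_a/\epsilon)/d_a$, read as $1/\epsilon$ when $d_a=0$. Considering $d_a\ge\epsilon$ and $d_a<\epsilon$ separately, it is at most $2\log(e+d_a/\epsilon)/(d_a+\epsilon)$. Hence $\sum_t\lambda_t\le T\epsilon+2\Psi_d(\epsilon)$.

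By (4), $\tau_0\lesssim\Psi_d(\epsilon)$. Taking the infimum over $\epsilon$ and recalling $R_T\le2T$ gives $R_T\lesssim\Phi_T(d)$. ∎
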